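# Lifted MAP Inference by Uniform Assignments: The Largest Clause-by-Clause Rule, and Undecidability Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkhel, Venugopal, Singla and Gogate showed that a Markov logic network (MLN) with no shared variables and no self-joins has a *uniform* MAP solution, in which each predicate is true everywhere or false everywhere. In this paper, we determine how far this theorem extends for MLNs that consist of weighted clauses and have no evidence. We first find its largest extension that examines one clause at a time. A further clause can be admitted with a positive weight exactly when some predicate occurs in it with both signs. It can be admitted with a negative weight exactly when no predicate does and its atoms satisfy a fractional packing condition. The second case is a new lifting rule. It can be tested in polynomial time and allows both shared variables and self-joins.

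We then show that no rule that examines the whole MLN can be complete. Even without self-joins, and with predicates of arity at most two, it is undecidable whether a set of clauses has uniform MAP solutions for all weights and domain sizes. With no restriction on arity, it is also undecidable whether the MAP value is computable, for every fixed choice of weights, in time polylogarithmic in the domain size. The same question for polynomial time is decidable if and only if ETIME = NETIME.

## 1 Introduction

Markov logic networks [3] describe large graphical models by a few weighted first-order formulas. Lifted inference algorithms work with these formulas directly, and their goal is a running time that is polynomial in the number of objects [16], or even independent of it. They are usually assembled from lifting rules, each of which recognizes a syntactic situation in which grounding can be avoided.

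For MAP inference, the strongest rules rest on uniform assignments, introduced by Apsel and Brafman [1]. Sarkhel et al. [13] proved that a non-shared MLN without self-joins has a uniform MAP solution, so that inference reduces to Max-SAT with one variable per predicate. Mittal et al. [11] extended this to single occurrence MLNs, and showed that formulas which are tautologies at extremes may be added to them. Sharma et al. [14] carried the single occurrence rule over to marginal MAP. All of these are sufficient conditions. In this paper, we ask which conditions are still missing, and whether the list can ever be completed.

Our first result settles the question for conditions that look at one clause and the sign of its weight. We characterize the clauses that can be added to every non-shared MLN without self-joins while preserving a uniform MAP solution. The same theorem covers single occurrence MLNs whose variable classes are taken as types. For positive weights, it shows that the known rules are complete. For negative weights they are not, and we supply the missing rule. Its soundness follows from Finner's inequality [4]. Its completeness uses a blow-up construction of the kind that Friedgut and Kahn [5] used to count subhypergraphs.

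Our second result concerns conditions that may inspect the entire set of clauses. Lower bounds for lifted inference exhibit particular hard models [2, 8, 10], but they do not say whether the easy models can be recognized. Gribkoff et al. [6] rule out such a test for asymmetric weighted model counting over arbitrary first-order sentences, using the undecidability of finite satisfiability. That argument does not apply to soft clauses, under which every world is possible. There is also a further difficulty: an easy set of clauses must be easy for *all* weights, including weights that switch off any part of an intended encoding.

We overcome this with a gadget that turns an arbitrary linear inequality between densities into the only nontrivial facet of a simplex. Combined with a theorem of Hatami and Norine [7], it produces clause sets without self-joins of two kinds that no algorithm can tell apart. Sets of the first kind have uniform MAP solutions for all weights. For sets of the second kind, the MAP values decide a prescribed problem in NETIME. Thus, if the non-sharing hypothesis of [13] is dropped, every sound and mechanically checkable system of rules for domain independence misses some MLNs that the algorithm of [13] would solve exactly.

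Section 2 fixes notation and states the results that we use. Section 3 gives the characterization and section 4 the undecidability results. Section 5 treats two decidable cases, as well as non-negative weights with three-literal clauses. Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 Clauses and Densities

We use the language of [13], which has no constants, function symbols, equality or existential quantifiers in its formulas. Every predicate has at least one argument. Variables and argument positions are typed, and each type has a finite non-empty domain. A *world* $\omega$ assigns a truth value to every ground atom.

We assume that no atom appears twice in a clause or conjunction. A clause or conjunction is *non-shared* if no variable appears in it twice, and has *no self-joins* if no predicate appears in it twice. A set of clauses has one of these properties if each member does.

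The *violation* of a clause $C$ is the conjunction of literals $q=\neg C$. The *density* $t(q,\omega)$ is the probability that $q$ is true in $\omega$ when its variables are replaced by independent, uniformly chosen constants. We omit $\omega$ when it is clear. The empty conjunction has density 1. Densities multiply over conjunctions that have no common variable, and

$$1-t(\ell_1\wedge\dots\wedge\ell_r)=\sum_{j=1}^r t(\ell_1\wedge\dots\wedge\ell_{j-1}\wedge\neg\ell_j).\tag{1}$$

### 2.2 MAP Inference and Uniform Assignments

An MLN is a finite set of clauses $C_i$ with real weights $w_i$. Let $\Delta_{C_i}$ be the number of groundings of $C_i$. The *MAP value* is

$$\max_\omega\ \sum_i w_i\Delta_{C_i}\big(1-t(\neg C_i,\omega)\big).\tag{2}$$

A MAP solution is therefore a world that minimizes the *cost* $\sum_i w_i\Delta_{C_i}t(\neg C_i,\omega)$. A world is *uniform* if, for each predicate, all of its groundings have the same truth value.

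**Definition 1.** *A finite set of clauses $\Phi$ is*

- ***uniform** if it has a uniform MAP solution for all real weights and all domain sizes;*
- ***domain independent** if, for each fixed choice of rational weights, its MAP value can be computed in time polynomial in the number of bits of the domain sizes;*
- ***domain liftable** if, for each fixed choice of rational weights, its MAP value can be computed in time polynomial in the domain sizes.*

Each property implies the next, because the number of uniform worlds does not depend on the domain sizes.

Call $(t(\neg C,\omega))_{C\in\Phi}$ the *density vector* of $\omega$. The density vectors of uniform worlds are 0/1 vectors that do not depend on the domain sizes. By the separating hyperplane theorem, $\Phi$ is uniform exactly when every density vector lies in their convex hull. In the terminology of [10], the uniform worlds then span the relational marginal polytope.

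### 2.3 Results Used in the Proofs

**Finner's inequality [4].** Let $(X_v)$ be finitely many independent random variables. Let each event $A_e$ depend only on the variables in a non-empty set $V_e$. If $\lambda_e>0$ and $\sum_{e:\,v\in V_e}\lambda_e\le1$ for every $v$, then $\Pr(\bigcap_e A_e)\le\prod_e\Pr(A_e)^{\lambda_e}$.

**The Hatami–Norine theorem [7].** For simple graphs $H$ and $G$, let $t(H,G)$ be the probability that a random map $V(H)\to V(G)$ is a homomorphism. Given graphs $H_i$ and integers $a_i$, it is undecidable whether $\sum_i a_i\,t(H_i,G)\ge0$ for every $G$.

**The Jones–Selman theorem [9].** ETIME and NETIME denote deterministic and nondeterministic time $2^{O(n)}$ on inputs of length $n$. A set of positive integers, written in binary, is in NETIME if and only if it is the set of sizes of the finite models of a first-order sentence with equality.

## 3 The Largest Clause-by-Clause Rule

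In this section, we characterize the clauses that can be added to the classes of [13] and [11]. We begin with a definition that covers both classes.

**Definition 2.** *A **frame** assigns to each predicate $\mathtt R$ one atom $\mathtt R(\mathbf x_{\mathtt R})$ whose arguments are distinct variables. A clause or conjunction is **framed** if an injective renaming of its variables turns all of its atoms into atoms of the frame.*

Renamings always preserve types. The *components* of a set of atoms are its connected components, where two atoms are adjacent if they have a common variable. A frame is *simple* if each of its components is a single atom or contains no two variables of the same type. Two simple frames are of particular interest.

- In the *non-shared frame*, no two atoms have a common variable. The framed clauses are the non-shared clauses without self-joins.
- In the *single occurrence frame*, there is one variable per type. It exists when no predicate has two arguments of the same type. The framed clauses are those with at most one variable of each type. This is the single occurrence condition of [11], with variable classes taken as types.

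**Definition 3.** *Fix a frame. A clause $C$ is **safe with positive weight** if every MLN that consists of $C$ with a positive weight and framed clauses with arbitrary weights has a uniform MAP solution, for all domain sizes. **Safe with negative weight** is defined in the same way.*

### 3.1 Rounding to a Uniform World

The following example shows the main idea.

**Example 1.** *Give a negative weight to the clause whose violation is*
$$q=\mathtt R(x,y)\wedge\mathtt S(y,z)\wedge\mathtt R(z,u)\wedge\mathtt S(u,x).$$
*Every variable is shared, so the method of [13] would ground the clause completely. It is neither single occurrence nor a tautology at extremes. Let $r$ and $s$ be the fractions of true groundings of $\mathtt R$ and $\mathtt S$. Dropping atoms gives $t(q)\le r^2$ and $t(q)\le s^2$, so $t(q)\le rs$.*

*Now make each predicate true everywhere with probability equal to its fraction, and false everywhere otherwise, independently. The expected density of $q$ becomes $rs$, which is no smaller than before. The expected densities of non-shared conjunctions without self-joins do not change. Hence the clause is safe for the non-shared frame.*

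Call a clause, or its violation, *mixed* if some predicate occurs in it both positively and negatively. The mixed clauses are those that are tautologies at extremes [11]. If $q$ is not mixed, let $q^\circ$ be the conjunction of frame literals that has the same predicates as $q$, with the same signs. Define $\tau(q,\omega)=t(q^\circ,\omega)$ if $q$ is not mixed, and $\tau(q,\omega)=0$ if it is.

**Lemma 1.** *A clause with violation $q$ is safe with positive weight if and only if $t(q,\omega)\ge\tau(q,\omega)$ for all domain sizes and all $\omega$. It is safe with negative weight if and only if the reverse inequality always holds. Moreover, an MLN has a uniform MAP solution whenever each of its clauses of non-zero weight is safe with the sign of that weight.*

*Proof.* Given $\omega$, substitute independent random constants for the variables of the frame, and call the substitution $\theta$. Let $\omega_\theta$ be the uniform world in which all groundings of $\mathtt R$ have the value that $\mathtt R(\mathbf x_{\mathtt R})\theta$ has in $\omega$. Then $\mathbb E\,t(q,\omega_\theta)=\tau(q,\omega)$ for every $q$.

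If each clause of an MLN satisfies the inequality for its sign, the expected cost of $\omega_\theta$ is at most the cost of $\omega$. Some uniform world is therefore optimal. Framed clauses satisfy $t=\tau$, so the inequalities are sufficient for safety.

Conversely, suppose that the inequality for the sign $\sigma\in\{1,-1\}$ fails at $\omega$. Give $C=\neg q$ the weight $\sigma/\Delta_C$. If $q$ is not mixed, add the framed clause $C^\circ=\neg q^\circ$ with weight $-\sigma/\Delta_{C^\circ}$. The cost is $\sigma(t(q)-\tau(q))$, which is zero on all uniform worlds and negative at $\omega$. So the inequalities are necessary. The last claim now follows from the previous paragraph. □

### 3.2 Characterizing the Safe Clauses

Suppose that $q$ is not mixed, and let $K_1,\dots,K_c$ be the components of $q^\circ$. A *copy* of $K_j$ is a sub-conjunction of $q$ obtained from $K_j$ by an injective renaming of variables.

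**Definition 4.** *A **packing** of $q$ assigns a number $\lambda_K\ge0$ to each copy $K$ so that (i) for each $j$, the numbers on the copies of $K_j$ sum to 1; and (ii) for each variable $v$, the numbers on the copies that contain $v$ sum to at most 1.*

For the non-shared frame, the copies are the literals of $q$ that do not repeat a variable. A packing then spreads one unit of mass over the occurrences of each predicate, without overloading any variable. In Example 1, mass $1/2$ on every literal is a packing, and there is no integral one.

**Theorem 1.** *Fix a frame, and let $C$ be a clause with violation $q$.*

1. *$C$ is safe with positive weight if and only if it is framed or mixed.*
2. *If $C$ is mixed, it is not safe with negative weight. If $C$ is not mixed and $q$ has a packing, it is safe with negative weight.*
3. *If the frame is simple, $C$ is not mixed and $q$ has no packing, then $C$ is not safe with negative weight.*

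*Proof.* We use Lemma 1 throughout. A *canonical world* of a conjunction is obtained by mapping its variables to distinct constants, in large enough domains, and making exactly its positive atoms true. The conjunction has positive density there. If $q$ is mixed then $\tau=0$, so $C$ is safe with positive weight and not with negative weight. From now on $q$ is not mixed. By complementing predicates, we may assume that all its literals are positive.

*Part 1.* Framed clauses are safe. Conversely, suppose that $t(q)\ge t(q^\circ)$ always holds. Let $q$ have $a$ atoms and $n$ predicates. Give all domains size $d$ and choose a world uniformly at random. Then $\mathbb E\,t(q^\circ)=2^{-n}$. Also $\mathbb E\,t(q)=2^{-a}+O(1/d)$, because injective substitutions keep distinct atoms distinct. Hence $a=n$, that is, $q$ has no self-joins.

It follows that $\mathbb E\,t(q)=2^{-n}$ exactly. The non-negative quantity $t(q)-t(q^\circ)$ has mean zero, so it vanishes in every world with domains of size $d$.

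In particular, $q^\circ$ has positive density in a canonical world of $q$. This gives a map from the variables of $q^\circ$ to those of $q$ that sends each atom to the atom with the same predicate. A canonical world of $q^\circ$ gives such a map in the other direction. Both compositions fix every atom, and hence every variable. The maps are therefore bijections, and $C$ is framed.

*Part 2.* A substitution that satisfies $q$ satisfies every copy, and a copy of $K_j$ has density $t(K_j)$. Finner's inequality gives

$$t(q)\le\prod_{K:\,\lambda_K>0}t(K)^{\lambda_K}=\prod_j t(K_j)=t(q^\circ).$$

*Part 3.* We first find non-negative integers $y_v$, one for each variable of $q$, and $m_1,\dots,m_c$ such that

$$\sum_j m_j>\sum_v y_v,\qquad\sum_{v\in K}y_v\ge m_j\ \text{ for every copy $K$ of $K_j$}.\tag{3}$$

If some $K_j$ has no copy, set that $m_j$ to 1 and everything else to 0. Otherwise, consider the load vectors $(\sum_{K\ni v}\lambda_K)_v$ of all $\lambda\ge0$ that satisfy condition (i). They form a rational polytope that is disjoint from $\{z: z_v\le1\text{ for all }v\}$. A strictly separating integer vector $y$ is non-negative, and (3) holds with $m_j$ equal to the minimum of $\sum_{v\in K}y_v$ over the copies of $K_j$.

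Let $k$ be the number of variables of $q$, let $M$ be the largest of the $y_v$ and $m_j$, and let $b$ be a large integer. Give every domain the size $d=kb^M$. Choose pairwise disjoint sets $D_v$ of constants, with $D_v$ of the type of $v$ and $|D_v|=b^{M-y_v}$. Make a ground atom true exactly when it arises from an atom of $q$ by replacing each variable $v$ with an element of $D_v$. Then

$$t(q)\ge k^{-k}\,b^{-\sum_v y_v}.$$

We claim that $t(K_j)=O(b^{-m_j})$ as $b$ grows. Suppose first that $K_j$ is a single atom with predicate $\mathtt R$. An $\mathtt R$-atom of $q$ with distinct variables is a copy, so by (3) it contributes at most $b^{-m_j}$ to the fraction of true groundings of $\mathtt R$. One that repeats a variable contributes at most $1/d\le b^{-m_j}$.

Otherwise the variables of $K_j$ have distinct types, since the frame is simple. A true grounding of $K_j$ sends each variable $x$ into a unique set $D_{h(x)}$. The map $h$ sends atoms of $K_j$ to atoms of $q$. It preserves types, so it is injective and its image is a copy. By (3), the groundings with a given $h$ have density at most $b^{-m_j}$. The number of maps $h$ does not depend on $b$, which proves the claim.

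Hence $t(q^\circ)=O(b^{-\sum_j m_j})$. By (3), $t(q)>t(q^\circ)$ for large $b$. □

**Corollary 1.** *An MLN has a uniform MAP solution if each of its clauses is of one of the following kinds:*

- *non-shared and without self-joins, with any weight;*
- *mixed, with a positive weight;*
- *not mixed, with a negative weight, and with a packing for the non-shared frame.*

*This condition can be tested in polynomial time. The statement becomes false if any other combination of a clause and a sign is added to the list.*

*Proof.* Apply Theorem 1 and Lemma 1 to the non-shared frame. Finding a packing is a linear program with at most one unknown per literal. □

The Max-SAT reduction of [13] therefore applies unchanged to all of these MLNs. Theorem 1 also shows that only framed clauses are safe with both signs. So if the weights are unrestricted, not a single clause can be added to the class of [13].

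## 4 Undecidability for MLNs without Self-Joins

Section 3 requires a clause to be compatible with *all* framed clauses. A particular set of clauses can be uniform for other reasons.

**Example 2.** *Consider the two clauses with violations*
$$q_1=\mathtt R(x,y)\wedge\mathtt R(x,z),\qquad q_2=\mathtt R(x,y)\wedge\mathtt R(u,v)\wedge\mathtt U(z).$$
*Neither is framed in any frame. The uniform worlds have density vectors $(0,0)$, $(1,0)$ and $(1,1)$. By the Cauchy–Schwarz inequality, every world satisfies $0\le t(q_2)\le t(q_1)\le1$. The pair is therefore uniform.*

In this example, uniformity expresses an inequality between densities. We will show that it can express any such inequality, even without self-joins. Throughout this section there is one type, with a domain of size $d$.

### 4.1 From Inequalities to Sets of Clauses

An *expression* $\Psi$ is a linear combination of densities of conjunctions, with integer coefficients. Let $\mu_\Psi(d)$ be its maximum over the worlds with domain size $d$. We call $\Psi$ *non-positive* if $\mu_\Psi(d)\le0$ for all $d$.

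**Lemma 2.** *The non-positive expressions over one binary predicate are not recursively enumerable. If an expression $\Psi$ is not non-positive, there is a $\delta>0$ with $\mu_\Psi(d)\ge\delta$ for all large $d$.*

*Proof.* For a graph $H$, let $q_H$ be the conjunction of $\mathtt E(x_u,x_v)\wedge\mathtt E(x_v,x_u)$ over the edges $uv$ of $H$. Then $t(q_H,\omega)$ is the homomorphism density of $H$ in the symmetric part of $\mathtt E$, a graph that may have loops. Replacing each vertex of this graph by $b$ twins and then deleting loops changes that density by $O(1/b)$.

Thus a Hatami–Norine inequality holds for all simple graphs exactly when $-\sum_i a_i\,t(q_{H_i})$ is non-positive. Non-positivity is therefore undecidable. Its failure can be confirmed by search, so it is not recursively enumerable.

For the second claim, suppose that $\mu_\Psi(d_0)>0$. Pulling an optimal world back along the map $i\mapsto i\bmod d_0$ gives $\mu_\Psi(d)\ge\mu_\Psi(d_0)-O(1/d)$. □

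**Lemma 3.** *From an expression $\Psi$ one can compute an integer $\kappa\ge0$ and a list $F_1,\dots,F_m$ of conjunctions without self-joins such that, for all $d$,*
$$\max_\omega\sum_i t(F_i,\omega)=\kappa+\mu_\Psi(d).$$
*The maximum arity does not increase. The list may have repeated or empty members.*

*Proof.* Write $\Psi$ as a sum of terms $\pm t(F)$. For each occurrence $o$ of an atom $\mathtt R(\mathbf x)$ in a term, introduce a fresh predicate $\mathtt R_o$ and replace the occurrence by $\mathtt R_o(\mathbf x)$. Also subtract

$$\epsilon_o=t(\mathtt R_o(\mathbf x)\wedge\neg\mathtt R(\mathbf x))+t(\neg\mathtt R_o(\mathbf x)\wedge\mathtt R(\mathbf x)).$$

By the union bound, the replacements change each term by at most the sum of its $\epsilon_o$. The new expression is therefore at most $\Psi$ in every world, and equals $\Psi$ when each $\mathtt R_o$ agrees with $\mathtt R$. It has the same maximum as $\Psi$ and no self-joins.

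Finally, use (1) to write each negative term as $-1$ plus a sum of densities, and let $\kappa$ be the number of negative terms. □

The next lemma is the key step. It uses the conjunctions $\mathtt A(x)\wedge\neg\mathtt B(y)$ and $\mathtt A(x)\wedge\neg\mathtt B(x)$. Uniform worlds cannot distinguish them. However, when $\mathtt A$ and $\mathtt B$ hold on the same half of the domain, their densities are $1/4$ and $0$.

**Lemma 4.** *Given $k\ge1$ and conjunctions $F_1,\dots,F_m$ without self-joins, one can compute a set of clauses $\Phi=\Phi_1\cup\dots\cup\Phi_m$ without self-joins. All its clauses have the same number of variables, and all new predicates are unary. With $s_i(\omega)=\sum_{C\in\Phi_i}t(\neg C,\omega)$, the following hold.*

1. *$\Phi$ is uniform if and only if $\sum_i s_i\le1$ in every world, for every $d$.*
2. *For every $\beta\in[0,1]^m$, every world satisfies*
$$\sum_i\beta_is_i\le\max\Big(1,\ 4^{-k}\sum_i\beta_i\,t(F_i)\Big).$$
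3. *If $d$ is even, every world over the old predicates extends to one in which $s_i=4^{-k}t(F_i)$ for all $i$.*

*Proof.* Let $P$ be the union of $m$ disjoint sets $P_1,\dots,P_m$ of size $k$. For each $p\in P$, take fresh predicates $\mathtt A_p,\mathtt B_p$ and fresh variables $x_p,y_p$. The violations of the clauses in $\Phi_i$ are all the conjunctions

$$F_i\ \wedge\bigwedge_{p\in P_i}\big(\mathtt A_p(x_p)\wedge\neg\mathtt B_p(y_p)\big)\ \wedge\bigwedge_{p\in P\setminus P_i}Q_p\ \wedge\ \mathtt U_1(z_1)\wedge\dots\wedge\mathtt U_{r_i}(z_{r_i})$$

in which each $Q_p$ is either $\neg\mathtt A_p(x_p)$ or $\mathtt A_p(x_p)\wedge\mathtt B_p(x_p)$. The $\mathtt U_l$ and $z_l$ are fresh, and the numbers $r_i\ge1$ are chosen to make the numbers of variables equal.

*Part 1.* No uniform world violates two of these clauses. Indeed, two violations from the same $\Phi_i$ differ in some $Q_p$, and so disagree on $\mathtt A_p$. For violations from $\Phi_i$ and $\Phi_j$ with $i\ne j$, take $p\in P_i$. The first needs $\mathtt A_p$ true and $\mathtt B_p$ false, and the second forbids this.

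Each clause is violated by some uniform world, because it has no self-joins. A uniform world with $\mathtt U_1$ false violates none. The density vectors of uniform worlds are thus the origin and the unit vectors. Their convex hull consists of the non-negative vectors with sum at most 1.

*Part 2.* Let $e_p=t(\mathtt A_p(x)\wedge\neg\mathtt B_p(x))$ and $g_p=t(\mathtt A_p(x))\,t(\neg\mathtt B_p(y))$. The densities of the two choices of $Q_p$ sum to $1-e_p$. Therefore

$$s_i\le t(F_i)\prod_{p\in P_i}g_p\prod_{p\notin P_i}(1-e_p),\tag{4}$$

with equality when every $\mathtt U_l$ is true everywhere. The two factors of $g_p$ sum to at most $1+e_p$, so

$$g_p\le\frac{(1+e_p)^2}{4}\le\frac{1+3e_p}{4}.$$

It follows that

$$\sum_i\beta_is_i\le\sum_i\beta_i\,t(F_i)\prod_{p\in P_i}\frac{1+3e_p}{4}\prod_{p\notin P_i}(1-e_p).$$

With the $t(F_i)$ held fixed, the right side is multilinear in $e\in[0,1]^P$, so it is largest at a vertex. At $e=0$ it equals $4^{-k}\sum_i\beta_i\,t(F_i)$. At any other vertex, $e_p=1$ for some $j$ and some $p\in P_j$. Every term with $i\ne j$ then vanishes, and the remaining term is at most 1.

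*Part 3.* Let all $\mathtt A_p$ and $\mathtt B_p$ hold on the same half of the domain, and let every $\mathtt U_l$ be true everywhere. Then $e_p=0$, $g_p=1/4$, and (4) is an equality. □

**Theorem 2.** *It is undecidable whether a set of clauses is uniform, even if it has no self-joins, one type, and predicates of arity at most two. The uniform sets of this form are not recursively enumerable.*

*Proof.* Given an expression $\Psi$ over one binary predicate, apply Lemma 3. Choose $k\ge1$ with $4^k>\kappa$ and append $4^k-\kappa$ empty conjunctions to the list. The maximum of $\sum_i t(F_i)$ is now $4^k+\mu_\Psi(d)$. Let $\Phi$ be the set given by Lemma 4.

If $\Psi$ is non-positive, $\Phi$ is uniform by parts 1 and 2. Otherwise $\mu_\Psi(d)>0$ for some even $d$, by Lemma 2, and $\Phi$ is not uniform by parts 1 and 3. The theorem follows from the first claim of Lemma 2. □

For a given domain size, uniformity can be checked by enumerating the worlds. Hence no computable function of $\Phi$ bounds the first domain size at which uniform assignments fail.

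### 4.2 From Uniformity to Liftability

Theorem 2 leaves open whether a more generous notion of tractability is decidable. We exclude this by attaching a hard problem that affects the MAP value only when uniformity fails. The encoding follows Jaeger [8], who also replaces Skolem functions and equality by predicates under soft constraints. We use squares so that the coefficients do not depend on $d$.

**Lemma 5.** *For every set $L$ of positive integers in NETIME, there are an expression $\Theta$ and a constant $c$ such that $-c/d\le\mu_\Theta(d)\le-1/d$ for all $d$. For even $d$, $\mu_\Theta(d)=-1/d$ if and only if $d/2\in L$.*

*Proof.* By the Jones–Selman theorem, $\{2n:n\in L\}$ is the set of model sizes of a first-order sentence. Skolemize it and convert it to clauses. Then remove function symbols, innermost first: replace a term $f(\mathbf x)$ by a fresh variable $y$, and add the literal $\neg\mathtt G_f(\mathbf x,y)$ to the clause.

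This gives clauses $C_l$, with equality, such that the sentence has a model of size $d$ exactly when the clauses have one in which every $\mathtt G_f$ is the graph of a total function. We add one more function symbol $f_0$, with no arguments, and add $\neg\mathtt G_{f_0}(z)$ to each clause, with $z$ fresh. The equivalence still holds.

Replace equality by a new predicate $\mathtt I$ and let $\iota=t(\mathtt I(x,y))$. Let $\gamma_f(\mathbf a)$ be the fraction of constants $b$ for which $\mathtt G_f(\mathbf a,b)$ is true. Define

$$-\Theta=t(\neg\mathtt I(x,x))+\iota+\sum_f\mathbb E_{\mathbf a}\big(\gamma_f(\mathbf a)-\iota\big)^2+\sum_l t(\neg C_l).$$

This is an expression, because the term for $f$ equals

$$t(\mathtt G_f(\mathbf x,y)\wedge\mathtt G_f(\mathbf x,z))-2\,t(\mathtt G_f(\mathbf x,y)\wedge\mathtt I(u,v))+t(\mathtt I(u,v)\wedge\mathtt I(y,z)).$$

If $h$ diagonal groundings of $\mathtt I$ are false, the first two terms of $-\Theta$ sum to at least $h/d+(d-h)/d^2\ge1/d$. For $d\ge2$, their sum is $1/d$ exactly when $\mathtt I$ is equality. The other terms are non-negative. When $\mathtt I$ is equality, they vanish exactly when each $\mathtt G_f$ is the graph of a total function and all clauses hold.

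Finally, the world in which $\mathtt I$ is equality and all other predicates are false satisfies every clause through $\neg\mathtt G_{f_0}(z)$. It has $-\Theta=1/d+O(1/d^2)$. □

**Theorem 3.** *Fix a set $L$ of positive integers in NETIME. From an expression $\Psi$ one can compute a set of clauses $\Phi$, with one type and no self-joins, such that:*

1. *If $\Psi$ is non-positive, then $\Phi$ is uniform.*
2. *Otherwise there are two fixed rational weight vectors for $\Phi$ such that, for all large $n$, their MAP values at domain size $2n$ determine whether $n\in L$, in time polynomial in $\log n$.*

*Proof.* Take $\Theta$ from Lemma 5, on predicates disjoint from those of $\Psi$. Apply Lemma 3 to $\Psi$ and to $\Theta$ separately, obtaining constants $\kappa_\Psi$ and $\kappa_\Theta$. Choose $k\ge1$ with $4^k>\kappa_\Psi+\kappa_\Theta$. Concatenate the two lists, append $4^k-\kappa_\Psi-\kappa_\Theta$ empty conjunctions, and apply Lemma 4.

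For $\eta\in[0,1]$, let $\beta_i=1-\eta$ if $F_i$ comes from $\Theta$, and let $\beta_i=1$ otherwise. The two lists use disjoint predicates, so

$$\max_\omega\sum_i\beta_i\,t(F_i)=4^k+\mu_\Psi(d)+\mu_\Theta(d)-\eta\big(\kappa_\Theta+\mu_\Theta(d)\big).\tag{5}$$

If $\Psi$ is non-positive, this is at most $4^k$ for $\eta=0$. Then $\Phi$ is uniform by Lemma 4.

Otherwise, Lemmas 2 and 5 give a $\delta>0$ with $\mu_\Psi(d)+\mu_\Theta(d)\ge\delta$ for all large $d$. Fix a rational $\eta_0\in(0,1]$ with $\eta_0\kappa_\Theta<\delta$. Since $\mu_\Theta\le0$, the value (5) exceeds $4^k$ for $\eta\in\{0,\eta_0\}$ and large $d$.

Let $V_\eta(d)=\max_\omega\sum_i\beta_is_i$. By parts 2 and 3 of Lemma 4, $4^kV_\eta(d)$ equals (5) for these two values of $\eta$ and all large even $d$. Subtracting gives

$$\mu_\Theta(d)=\frac{4^k}{\eta_0}\big(V_0(d)-V_{\eta_0}(d)\big)-\kappa_\Theta.$$

Give the clauses of $\Phi_i$ the weight $-\beta_i$, and let $v$ be their common number of variables. By (2), the MAP value is $d^v\big(V_\eta(d)-\sum_i\beta_i|\Phi_i|\big)$. The two MAP values thus yield $\mu_\Theta(d)$ after a fixed number of arithmetic operations. By Lemma 5, this decides whether $d/2\in L$. □

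**Corollary 2.** *Among the sets of clauses with one type and no self-joins, let $\mathcal P$ be a family that contains all the uniform sets.*

1. *If every member of $\mathcal P$ is domain independent, then $\mathcal P$ is not recursively enumerable.*
2. *If ETIME ≠ NETIME and every member of $\mathcal P$ is domain liftable, then $\mathcal P$ is not recursively enumerable.*

*In particular, domain independence is undecidable, and domain liftability is decidable if and only if ETIME = NETIME.*

*Proof.* For part 1, choose $L$ in ETIME but not in P, using the time hierarchy theorem. For part 2, choose $L$ in NETIME but not in ETIME. In either case, the set $\Phi$ of Theorem 3 belongs to $\mathcal P$ exactly when $\Psi$ is non-positive. Now apply Lemma 2.

It remains to consider ETIME = NETIME. Fix an MLN and scale its weights to integers. Given the domain sizes and a threshold in binary, deciding whether the MAP value reaches the threshold is in NETIME, since we can guess a world. It is then in ETIME. The MAP value has $O(\log d)$ bits, where $d$ is the largest domain size, so binary search finds it in time polynomial in $d$. Every set of clauses is then domain liftable, and the property is trivially decidable. □

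## 5 Extensions

In this section, we examine which features of Theorem 2 are essential. Shared variables and binary predicates are both needed. Negative weights and long clauses can be avoided if larger arities are allowed.

### 5.1 Two Decidable Cases

**Proposition 1.** *Uniformity is decidable for non-shared sets of clauses, and for sets in which all predicates are unary. Self-joins are allowed in both cases.*

*Proof.* In the first case, each density is an explicit polynomial in the fractions of true groundings of the predicates. In the second, it is an explicit polynomial in the fractions of constants of each type that have each pattern of truth values. As the domain sizes vary, these fractions are dense in a cube or in a product of simplices, respectively.

Uniformity therefore says that a given polynomial map sends that cube or product into a given rational polytope. This is a sentence of the first-order theory of the reals, which is decidable [15]. □

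The two hypotheses of [13] thus play different roles. Uniformity remains decidable if self-joins are allowed, and becomes undecidable if shared variables are allowed instead.

### 5.2 Non-negative Weights and Short Clauses

**Theorem 4.** *It is undecidable whether a set of clauses has a uniform MAP solution for all non-negative weights and all domain sizes. This holds even with one type, no self-joins and at most three literals per clause, when arities are unrestricted.*

*Proof.* The *total* of a list of violations in a world is the sum of their densities. Call a set of clauses *critical* if every uniform world violates some clause, and each clause is the only one violated by some uniform world.

For a critical set with non-negative weights, the best uniform cost is $\min_i w_i\Delta_{C_i}$. If the total is always at least 1, no world costs less than this. If the total is below 1 in some world, that world beats all uniform worlds for the weights $w_i=1/\Delta_{C_i}$. By Lemma 2, it suffices to turn $\Psi$ into a critical set whose total is always at least 1 exactly when $\Psi$ is non-positive.

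*Step 1: scaling the threshold to 1.* Apply Lemma 3 and expand each $1-t(F_i)$ by (1). Append at least one empty conjunction, as many as needed to obtain conjunctions $F'_l$ without self-joins and a $k\ge1$ such that

$$\min_\omega\sum_l t(F'_l)=2^k-\mu_\Psi(d).$$

Take fresh binary predicates $\mathtt T_j,\mathtt S_j$ and fresh variables $x_j,y_j$, for $1\le j\le k$. Let the list $\Gamma$ consist of the conjunctions $F'_l\wedge\bigwedge_j\mathtt T_j(x_j,y_j)$ and, for each $j$, the pair

$$\neg\mathtt T_j(x,y)\wedge\neg\mathtt S_j(y,x),\qquad\neg\mathtt T_j(x,y)\wedge\mathtt S_j(x,y).$$

Let $a_j$ and $b_j$ be the fractions of true groundings of $\mathtt T_j$ and $\mathtt S_j$, and put $u_j=\min(1,2a_j)$. The densities of the pair are non-negative, and are at least $1-a_j-b_j$ and $b_j-a_j$. So they sum to at least $1-u_j$. If $\Psi$ is non-positive, the total of $\Gamma$ is therefore at least

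$$\prod_j u_j+\sum_j(1-u_j)\ge1.$$

Otherwise, interpret every $\mathtt T_j$ and $\mathtt S_j$ as the same linear order $\le$. The pairs then have density zero, and we can attain the total $(1+1/d)^k(1-2^{-k}\mu_\Psi(d))$. By Lemma 2, this is below 1 for large $d$.

In both cases, every uniform world satisfies a member of $\Gamma$. If some $\mathtt T_j$ is false, it satisfies a member of the $j$-th pair. If not, it satisfies a member that comes from an empty $F'_l$.

*Step 2: making the set critical.* We use the construction of Papadimitriou and Wolfe [12] for minimal unsatisfiability. Write $\Gamma=(q_1,\dots,q_r)$. Take fresh unary predicates $\mathtt Y_i$ and fresh variables $z_i$, and put $O_i=\bigwedge_{j\ne i}\neg\mathtt Y_j(z_j)$. The new violations are:

- $q_i\wedge O_i$, for each $i$;
- $\neg\ell\wedge\mathtt Y_i(z_i)\wedge O_i$, for each $i$ and each literal $\ell$ of $q_i$;
- $\mathtt Y_i(z_i)\wedge\mathtt Y_j(z_j)$, for $i<j$.

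Their total is multilinear in the fractions of true groundings of the $\mathtt Y_i$. It is therefore minimized with each $\mathtt Y_i$ true everywhere or false everywhere. If none is true, it equals the total of $\Gamma$. If only $\mathtt Y_i$ is true, it equals $t(q_i)+\sum_{\ell}t(\neg\ell)\ge1$. If two or more are true, it is at least 1.

So the new total can fall below 1 exactly when that of $\Gamma$ can, and every uniform world violates some clause. To violate only a clause of the first kind, make $\mathtt Y_i$ the only true $\mathtt Y$ and satisfy $q_i$. For the second kind, do the same but falsify $\ell$ alone. Uniform worlds can do both, because $q_i$ has no self-joins. For the third kind, make exactly $\mathtt Y_i$ and $\mathtt Y_j$ true. The set is thus critical.

*Step 3: shortening the clauses.* Write a violation with four or more literals as $q'\wedge q''$, where $q'$ has two literals and variables $\mathbf x$. Replace it by $q'\wedge\mathtt Z(\mathbf x)$ and $\neg\mathtt Z(\mathbf x)\wedge q''$, with $\mathtt Z$ fresh. The two densities sum to at least $t(q'\wedge q'')$, with equality when $\mathtt Z$ is interpreted as $\neg q'$. This interpretation is uniform if the original world is.

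The minimum total is therefore unchanged, every uniform world still violates some clause, and each other clause can still be violated alone. To violate either new clause alone, take a uniform world that violates only the old clause and make $\mathtt Z$ true or false everywhere. Repeating this step leaves at most three literals in each clause and creates no self-joins. □

## 6 Summary and Future Work

In this paper, we studied how far the uniform assignment theorem of [13] can be improved for weighted clauses without evidence. One clause at a time, it extends by exactly two rules: tautologies at extremes for positive weights, and packings for negative weights. For whole sets of clauses there is no complete test, even without self-joins. Domain independence is undecidable as well, and so is domain liftability unless ETIME = NETIME.

Several questions remain open. We do not know whether uniformity is decidable for two-literal clauses, or for clauses of bounded length when weights of both signs are allowed. We also leave open which clauses are safe with negative weight for frames that are not simple, and how often the packing rule applies to MLNs learned from data.

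## References

[1] Apsel, U., and Brafman, R. 2012. Exploiting Uniform Assignments in First-Order MPE. In *Proceedings of UAI*, 74–83.

[2] Beame, P.; Van den Broeck, G.; Gribkoff, E.; and Suciu, D. 2015. Symmetric Weighted First-Order Model Counting. In *Proceedings of PODS*.

[3] Domingos, P., and Lowd, D. 2009. *Markov Logic: An Interface Layer for Artificial Intelligence*. Morgan & Claypool.

[4] Finner, H. 1992. A Generalization of Hölder's Inequality and Some Probability Inequalities. *Annals of Probability* 20(4), 1893–1901.

[5] Friedgut, E., and Kahn, J. 1998. On the Number of Copies of One Hypergraph in Another. *Israel Journal of Mathematics* 105, 251–256.

[6] Gribkoff, E.; Van den Broeck, G.; and Suciu, D. 2014. Understanding the Complexity of Lifted Inference and Asymmetric Weighted Model Counting. In *Proceedings of UAI*.

[7] Hatami, H., and Norine, S. 2011. Undecidability of Linear Inequalities in Graph Homomorphism Densities. *Journal of the American Mathematical Society* 24(2), 547–565.

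[8] Jaeger, M. 2015. Lower Complexity Bounds for Lifted Inference. *Theory and Practice of Logic Programming* 15(2). arXiv:1204.3255.

[9] Jones, N. D., and Selman, A. L. 1974. Turing Machines and the Spectra of First-Order Formulas. *Journal of Symbolic Logic* 39(1), 139–150.

[10] Kuželka, O., and Wang, Y. 2020. Domain-Liftability of Relational Marginal Polytopes. In *Proceedings of AISTATS*. arXiv:2001.05198.

[11] Mittal, H.; Goyal, P.; Gogate, V.; and Singla, P. 2014. New Rules for Domain Independent Lifted MAP Inference. In *Advances in Neural Information Processing Systems 27*.

[12] Papadimitriou, C. H., and Wolfe, D. 1988. The Complexity of Facets Resolved. *Journal of Computer and System Sciences* 37(1), 2–13.

[13] Sarkhel, S.; Venugopal, D.; Singla, P.; and Gogate, V. 2014. Lifted MAP Inference for Markov Logic Networks. In *Proceedings of AISTATS*, JMLR W&CP 33.

[14] Sharma, V.; Sheikh, N. A.; Mittal, H.; Gogate, V.; and Singla, P. 2018. Lifted Marginal MAP Inference. In *Proceedings of UAI*. arXiv:1807.00589.

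[15] Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

[16] Van den Broeck, G. 2011. On the Completeness of First-Order Knowledge Compilation for Lifted Probabilistic Inference. In *Advances in Neural Information Processing Systems 24*, 1386–1394.
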